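# RECOVERING COMPOSED PRIVACY HISTORIES FROM FINITELY MANY RÉNYI ORDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Rényi differential privacy (RDP) accountant replaces a list of past releases by a few numbers. Recovering an arbitrary history from these numbers can take one order per likelihood-ratio value, and $n$ releases can produce $2^n$ values. We ask what changes when the history is known to be a composition of randomized-response and Gaussian releases, the worst case for pure and Gaussian DP. We consider exact RDP values at orders in a fixed bounded range. If the randomized-response parameters are bounded and take at most $k$ distinct values, any $Ck$ orders identify the history, for a constant $C$, while fewer than $k$ orders do not suffice. If only the sum of the squared parameters is bounded, any $m$ orders determine the composed privacy profile to within $m^{-3}$ times a power of $\log m$. This bound is uniform in the number of releases, the future request, and the threshold. For every such choice of orders, two histories with the same record differ by a constant multiple of $m^{-3}$. The exponent comes from Littlewood–Offord theory. The same cubic law holds in the number of bits stored per order.

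## 1 INTRODUCTION

An accountant that inherits a finite RDP record must judge new requests without seeing the releases behind it. Anonymous (2027, Proposition 1) calls such a record a *receipt* and determines what exact receipts retain. No finite set of orders determines future composition for all histories. A history with at most $N$ likelihood-ratio values needs $N-1$ orders in general. On a fixed bounded interval, $m$ integer orders leave uncertainty $O(1/m)$.

These statements treat the past as a single experiment. An accountant's past is a product of simple ones. When $n$ pure-DP releases are charged at their worst case, the product consists of $n$ randomized responses. Its likelihood ratio can take $2^n$ values, so the identification result asks for $2^n-1$ orders. The approximation result gives no bound uniform in $n$, because the support keeps growing. We ask how many orders are needed when the receiving accountant knows that the past is such a product, but not which one.

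Section 4 shows that linearly many orders recover the product exactly. The count depends on the number of distinct parameters, however often each is used. It assumes bounded parameters and a bounded range of orders, and it holds for every choice of orders in that range.

Section 5 removes the limit on the number of distinct parameters and bounds the sum of their squares instead. Exact recovery is then impossible. Up to logarithmic factors, $m$ orders from a bounded range leave worst-case uncertainty $m^{-3}$, so accuracy $\eta$ takes about $\eta^{-1/3}$ orders. The obstruction is arithmetic: a receipt cannot tell whether about $m$ parameters lie in an arithmetic progression. The main work is to show that no configuration is substantially worse.

## 2 RELATED WORK

RDP accounting adds logarithmic moments at a list of orders (Abadi et al., 2016; Mironov, 2017). Optimal conversions from such bounds cover every mechanism that satisfies them (Riess et al., 2026; Chen et al., 2026). They use neither equality of moments nor product structure. Optimal composition (Kairouz et al., 2015; Murtagh & Vadhan, 2018) and characteristic-function accounting (Zhu et al., 2022) use the product structure but require descriptions of its factors. The receipt model and the question of future sufficiency are due to Anonymous (2027).

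For general bounded laws, $m$ matching moments give Wasserstein error $O(1/m)$ (Kong & Valiant, 2017). For sums of indicators, matching power sums give exponentially small error (Roos, 2000; Daskalakis & Papadimitriou, 2015). That is the closest precedent for exploiting independence, and we adapt its power-sum comparison in Lemma 13. There the summands share a known lattice, whereas here their sizes are the unknowns. Our use of squared polynomials to locate the atoms of a second measure is familiar from the method of moments (Wu & Yang, 2020).

A random signed sum of $K$ nonzero numbers has atoms of size $O(K^{-1/2})$ (Erdős, 1945), and of size $O(K^{-3/2})$ when the numbers are distinct (Sárközy & Szemerédi, 1965). We use the Fourier method of Halász (1977) and the duality between frequencies and coefficients from inverse Littlewood–Offord theory (Nguyen & Vu, 2011). Bounding zeros through growth is also classical (Roytwarf & Yomdin, 1997). For analytic models with $r$ parameters, $2r+1$ generic measurements suffice for identification (Sontag, 2002). Our identification result needs no genericity and allows unbounded multiplicities.

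## 3 ADMISSION FROM A COMPOSED HISTORY

**Historical ledger.** For an experiment $E=(P,Q)$ with likelihood ratio $X=dP/dQ$, the privacy profile is $h_E(\gamma)=\mathbb E_Q(X-\gamma)_+$. Randomized response $\mathrm{RR}_\varepsilon$ of *strength* $\varepsilon>0$ has $X=e^{\varepsilon}$ with $Q$-probability $1/(1+e^\varepsilon)$, and $X=e^{-\varepsilon}$ otherwise. Let $G_\mu=(N(\mu,1),N(0,1))$. A *ledger* is an experiment

$$E=G_\mu\otimes \mathrm{RR}_{\varepsilon_1}\otimes\cdots\otimes \mathrm{RR}_{\varepsilon_n},\qquad \mu\ge0,\quad n\ge 0,\quad \varepsilon_1\ge\dots\ge\varepsilon_n>0 .$$

A ledger dominates every adaptive composition of $\varepsilon_i$-DP releases and Gaussian-DP releases with total parameter $\mu$, when these parameters are fixed in advance. The domination is attained (Kairouz et al., 2015; Dong et al., 2022). Thus $h_E$ is the optimal composition bound for those parameters.

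**Exact receipt.** The moments of a ledger are

$$\Lambda_E(s):=\mathbb E_QX^{1/2+s}=e^{\mu^2(s^2-1/4)/2}\prod_{i=1}^n\frac{\cosh(s\varepsilon_i)}{\cosh(\varepsilon_i/2)}. \tag{1}$$

Its RDP value at order $\alpha>1$ is $D_\alpha(E)=(\alpha-1)^{-1}\log\Lambda_E(\alpha-\frac12)$. This is the same in both directions because $\Lambda_E$ is even. The receipt at an order set $\mathcal A$ is $(D_\alpha(E))_{\alpha\in\mathcal A}$. An accountant that charges each release its tight RDP bound stores exactly these numbers.

**What remains uncertain.** Let $\mathcal L_B$ contain the ledgers with $\mu^2+\sum_i\varepsilon_i^2\le B^2$. Define

$$\Omega_B(\mathcal A)=\sup\ \big|h_{E\otimes F}(\gamma)-h_{E'\otimes F}(\gamma)\big| .$$

The supremum is over $E,E'\in\mathcal L_B$ with equal receipts, all independently fixed requests $F$, and all $\gamma>0$. The profile of $E\otimes F$ is a constant depending on $F$ plus a sub-probability average of values of $h_E$ (Anonymous, 2027, Section 5.3). Hence it suffices to bound $\sup_\gamma|h_E-h_{E'}|$.

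An accountant that maximizes over compatible ledgers overstates the optimal $\delta$ by at most $\Omega_B(\mathcal A)$. No valid rule using only the receipt has smaller worst-case overstatement.

Throughout, $\bar\alpha>1$ and $B>0$ are fixed. The positive constants $c,C$ depend only on them and may change between occurrences.

## 4 WHEN A RECEIPT IDENTIFIES THE LEDGER

**Theorem 1 (Exact recovery).** *Let $k\ge1$. Consider ledgers whose strengths are at most $B$ and take at most $k$ distinct values, with arbitrary multiplicities and arbitrary $\mu$. The exact receipt at any $m\ge Ck$ distinct orders in $(1,\bar\alpha]$ identifies the ledger within this class. For any set of fewer than $k$ orders, two ledgers in the class share a receipt and have different profiles.*

The derivative of $\log\Lambda_E-\log\Lambda_{E'}$ is a combination of at most $2k+1$ functions of the form $\tanh(bs)/b$. Equal receipts force it to have $m$ zeros. Clearing denominators gives an exponential sum with exponentially many terms, so counting those terms is too crude.

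Instead, we write the combination as a sum of dilates of one rational function of degree at most $2k+1$. The first dilate outweighs all the others together. The combination therefore grows like that rational function and has $O(k)$ zeros on a fixed interval. Appendix B gives the proof.

## 5 UNCERTAINTY FOR ARBITRARILY LONG HISTORIES

**Theorem 2 (Cubic law).** *For every $m\ge2$ and every set $\mathcal A$ of $m$ distinct orders in $(1,\bar\alpha]$,*

$$\frac{c}{m^3}\ \le\ \Omega_B(\mathcal A)\ \le\ \frac{C(\log m)^{69}}{m^3}.$$

*The lower bound is witnessed by two ledgers of $O(m)$ randomized responses, with no further request, at a threshold $\gamma\ge1$.*

Within a fixed range, placement of the orders therefore affects the worst case by at most logarithmic factors. We have not optimized the exponent 69, and the upper bound should be read asymptotically.

### 5.1 Progressions that a receipt cannot detect

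Take $N\asymp m$ strengths that are consecutive multiples of a step $\eta$. The budget permits $\eta\asymp N^{-3/2}$. The privacy loss then lies on a lattice, which leaves an oscillation of size $\eta^2$ in the profile.

We move the strengths while preserving the receipt exactly. The zero bound behind Theorem 1 shows that a constant fraction of them can move by a quarter of a step. This destroys the oscillation and changes the profile by order $\eta^2\asymp m^{-3}$. Appendix C gives the construction.

### 5.2 Why no ledger is substantially worse

Let $K$ be $m$ divided by a power of $\log m$. We compare the characteristic functions of two privacy losses at frequencies up to $T$. Call a frequency *resonant* if most strengths are nearly aligned with it. The characteristic function is negligible at all other frequencies.

Resonances can be sparse only when $T\gtrsim K^{3/2}$. In that case the characteristic function averages $O(K^{-3/2})$. Profiles weight frequency $t$ by $t^{-2}$, so these scales contribute $O(K^{-3})$.

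When resonances are frequent, all but a few strengths lie in a small set with additive structure. On that set, polynomials of degree less than $m$ approximate functions oscillating at frequency $T$. The receipt nearly determines polynomial statistics of the strengths, so it nearly determines the characteristic function. Appendix D proves this dichotomy.

### 5.3 Receipts with finite precision

**Theorem 3 (Finite precision).**

*(a) For every integer $b\ge1$, there are $E,E'\in\mathcal L_B$ such that $|D_\alpha(E)-D_\alpha(E')|\le2^{-b}$ for all $\alpha>1$, while $\sup_{\gamma\ge1}|h_E(\gamma)-h_{E'}(\gamma)|\ge cb^{-3}$.*

*(b) For the orders $\alpha_j=1+j(\bar\alpha-1)/m$, $1\le j\le m$, the upper bound in Theorem 2 still holds when the receipts agree only to within $2^{-Cm}$.*

With $b$ bits of precision per order, the best achievable uncertainty is thus $b^{-3}$ up to logarithmic factors. It is attained with $O(b)$ orders, and saving every order cannot improve the exponent.

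## 6 CONCLUSION

Knowing that the past is a ledger reduces the number of orders needed for exact recovery from exponential to linear. For histories of any length within a fixed budget, it gives a cubic law that is tight up to logarithmic factors.

The results concern information, and we give no efficient procedure for maximizing over compatible ledgers. The upper bounds do not cover order sets of growing range, such as $2,\dots,m+1$. Ledgers containing Laplace or subsampled factors also remain open.

## A NOTATION AND RESULT LOCATIONS

Put $R=\max\{\bar\alpha,B\}>1$. Theorem 1 is proved in Appendix B. The lower bound in Theorem 2 and Theorem 3(a) are proved in Appendix C. The upper bound and Theorem 3(b) are proved in Appendix D.

We use four standard facts.

**(F1) Bernstein's theorem** (Trefethen, 2013, Theorem 8.2). Let $g$ be holomorphic and bounded by one within distance $1/\tau$ of an interval of length at most $b$. Some polynomial of degree $d$ approximates $g$ on that interval with error at most $C(1+\tau b)e^{-cd/(1+\tau b)}$.

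**(F2) Polynomial growth.** Let $p$ have degree at most $d\ge1$ and be bounded by one on a subinterval of $[-4R,4R]$ of length $\lambda\le1$. Its supremum on $[-4R,4R]$ and the sum of its absolute coefficients are at most $(C/\lambda)^d$.

**(F3) Polynomial steps.** For odd $k$, the polynomial $\mathrm{Maj}_k(\beta)=\Pr\{\mathrm{Bin}(k,\beta)>k/2\}$ satisfies

$$|\mathrm{Maj}_k(\beta)-\mathbf 1\{\beta>1/2\}|\le(4\beta(1-\beta))^{k/2},\qquad 0\le\beta\le1 .$$

Let $0<a\le b$ and $\delta\le1/2$. Composing $\mathrm{Maj}_k$ with a Jackson approximation gives a polynomial of degree $C(b/a)\log(1/\delta)$ within $\delta$ of $\mathbf 1\{x>0\}$ on $a/2\le|x|\le b$ (Diakonikolas et al., 2010).

**(F4) Mean values** (Montgomery & Vaughan, 1974). If the real numbers $\omega_j$ are $\delta$-separated, then for every interval $I$,

$$\int_I\Big|\sum_ja_je^{i\omega_jx}\Big|^2dx\le(|I|+2\pi/\delta)\sum_j|a_j|^2 .$$

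**Lemma 4 (Profile transform).** *For two ledgers and all complex $s$, with the singularities at $s=\pm1/2$ removed,*

$$\int_{\mathbb R}(h_E-h_{E'})(e^u)\,e^{(s-1/2)u}\,du=\frac{\Lambda_E(s)-\Lambda_{E'}(s)}{s^2-1/4}.$$

*Proof.* For $\operatorname{Re}s>1/2$, take expectations in $\int_0^X(X-\gamma)\gamma^{s-3/2}d\gamma=X^{s+1/2}/(s^2-1/4)$. All moments of $X$ are finite, and $h_E(\gamma)=1-\gamma+\mathbb E(\gamma-X)_+$. Hence $(h_E-h_{E'})(e^u)$ decays faster than any exponential at both ends, and the identity continues analytically. □

## B ZEROS AND EXACT RECOVERY

Define

$$\Delta=\{z:-2/R^2<\operatorname{Re}z<R^2+1,\ |\operatorname{Im}z|<2\},\qquad \Delta_0=\{z:|z|\le1/R^2\}.$$

**Lemma 5 (Zeros force smallness).** *There is $\kappa=\kappa(R)\in(0,1)$ such that every bounded holomorphic $f$ on $\Delta$ with $N$ distinct zeros in $[0,R^2]$ satisfies $\sup_{\Delta_0}|f|\le\kappa^N\sup_\Delta|f|$.*

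*Proof.* Map $\Delta$ conformally to the unit disc and divide by the Blaschke factors of the zeros. The image of $\Delta_0\cup[0,R^2]$ is compact, so each factor has modulus at most some $\kappa<1$ on it. □

**Lemma 6 (Zeros of tanh sums).** *Let $b_1,\dots,b_k\in[0,R]$ be distinct, and let $(c_i)\in\mathbb R^k$ be nonzero. Then $\sum_ic_i\tanh(b_ix)/b_i$ has at most $Ck$ zeros in $(0,R]$. A term with $b_i=0$ means $c_ix$.*

*Proof.* The partial fraction expansion is

$$\frac{\tanh(bx)}{b}=\sum_{j\text{ odd}}\frac{8x}{j^2\pi^2+4b^2x^2},$$

where $j$ runs over the positive odd integers. The given sum therefore equals $xf(x^2)$, where

$$f(z)=\sum_{j\text{ odd}}j^{-2}g(z/j^2),\qquad g(z)=\sum_{i=1}^k\frac{8c_i}{\pi^2+4b_i^2z}\not\equiv0 .$$

Both $\Delta$ and $\Delta_0$ are convex and contain zero, and $\sum_{j\ge3\text{ odd}}j^{-2}=\pi^2/8-1<1/4$. On either set,

$$\tfrac34\sup|g|\le\sup|f|\le\tfrac54\sup|g| .$$

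Write $g=p/\prod_i(\pi^2+4b_i^2z)$ with $\deg p<k$. Each factor of the denominator has modulus between $\pi^2-8$ and $C$ on $\Delta$. Also $\sup_\Delta|p|\le C^k\sup_{\Delta_0}|p|$, by Cauchy's estimates. Thus $0<\sup_\Delta|f|\le C^k\sup_{\Delta_0}|f|$. If $f$ has $N$ zeros in $[0,R^2]$, Lemma 5 gives $\kappa^NC^k\ge1$, so $N\le Ck$. □

*Proof of Theorem 1.* Suppose two ledgers share a receipt. Then $\log\Lambda_E-\log\Lambda_{E'}$ vanishes at $1/2$ and at the $m$ points $\alpha-1/2$. By Rolle's theorem, its derivative has at least $m$ zeros in $(0,R]$. By (1), that derivative is

$$(\mu^2-\mu'^2)s+\sum_b(n_b-n_b')\,b\tanh(bs),$$

where $n_b,n_b'$ are the multiplicities of strength $b$. There are at most $2k+1$ terms. For $m\ge Ck$, Lemma 6 forces every coefficient to vanish, so $E=E'$.

If $m<k$, restrict to $\mu=0$ and $B>\varepsilon_1>\dots>\varepsilon_k>0$. The receipt is a continuous map from an open subset of $\mathbb R^k$ to $\mathbb R^m$. By invariance of domain it is not injective. Distinct ledgers have distinct functions $\Lambda$ by Lemma 6, and hence distinct profiles by Lemma 4. □

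## C LOWER BOUNDS

**Lemma 7 (Leaving a progression).** *Let $\psi_1,\dots,\psi_d$ be continuously differentiable on $(0,B]$. Suppose every nontrivial combination of their derivatives has fewer than $N_0$ zeros there, where $N_0$ is an integer exceeding a constant that depends on $B$. Put $N=4N_0$ and $\eta=B/(3N^{3/2})$.*

*There are ledgers $E,E'\in\mathcal L_B$, each consisting of $N$ randomized responses with strengths in $[(N+\frac34)\eta,(2N+\frac14)\eta]$, such that*

$$\sum_i\psi_j(\varepsilon_i)=\sum_i\psi_j(\varepsilon_i')\quad(1\le j\le d),\qquad \sup_{\gamma\ge1}|h_E(\gamma)-h_{E'}(\gamma)|\ge cN^{-3}.$$

*Proof.* Let $E$ have strengths $x_i^0=(N+i)\eta$ for $1\le i\le N$. Consider the vectors $x$ with $|x_i-x_i^0|\le\eta/4$ that have the same $d$ sums as $x^0$. They form a nonempty compact set, and each satisfies $\sum_ix_i^2\le9N^3\eta^2=B^2$. Choose one maximizing $\sum_i(-1)^ix_i$, and let $E'$ be its ledger.

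Call $i$ *free* if $|x_i-x_i^0|<\eta/4$. Apply the Lagrange multiplier rule to the free coordinates, allowing the multiplier of the objective to vanish. It gives $(\xi_0,\dots,\xi_d)\ne0$ with

$$\sum_{j=1}^d\xi_j\psi_j'(x_i)=\xi_0(-1)^i\qquad\text{for every free }i .$$

If some index is free, then $(\xi_1,\dots,\xi_d)\ne0$. Whenever both $2i-1$ and $2i$ are free, the combination $\sum_j\xi_j\psi_j'$ has a zero in $[x_{2i-1},x_{2i}]$. These intervals are disjoint, so fewer than $N_0$ of the $2N_0$ pairs have both indices free. At least $N_0$ coordinates therefore satisfy $|x_i-x_i^0|=\eta/4$.

At $t=\pi/\eta$, equation (1) gives

$$|\Lambda_E(it)|=\prod_i\frac1{\cosh(x_i^0/2)}\ge e^{-B^2/8},\qquad |\Lambda_{E'}(it)|\le2^{-N_0/2}.$$

By Lemma 4, the function $v(u)=e^{-u/2}(h_E-h_{E'})(e^u)$ has Fourier transform $-(\Lambda_E-\Lambda_{E'})(it)/(t^2+1/4)$. This transform is even, so $v$ is even. Consequently

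$$4\sup_{\gamma\ge1}|h_E-h_{E'}|\ge\int|v|\ge\frac{e^{-B^2/8}-2^{-N_0/2}}{\pi^2/\eta^2+1/4}\ge cN^{-3}. \qquad\square$$

*Proof of the lower bound in Theorem 2.* For each saved order $\alpha_j$, take

$$\psi_j(x)=\log\cosh((\alpha_j-\tfrac12)x)-\log\cosh(x/2).$$

A nontrivial combination of the $\psi_j'$ is a nontrivial sum of at most $m+1$ tanh terms. Lemma 6 permits $N_0\le Cm$ in Lemma 7. Equal sums of the $\psi_j$ are equal receipts. □

*Proof of Theorem 3(a).* Apply Lemma 7 with $\psi_j(x)=x^j$ for $1\le j\le d$, so that $N\le Cd$. All strengths lie within $x_0/3$ of $x_0=(3N+1)\eta/2$. For every $\alpha>1$,

$$D_\alpha(\mathrm{RR}_x)=\frac1{\alpha-1}\int_{1/2}^{\alpha-1/2}x\tanh(ax)\,da .$$

The function $\tanh$ is bounded on the sector $|\arg z|\le\pi/4$. The right side is therefore holomorphic and bounded by $Cx_0$ on $|x-x_0|<x_0/\sqrt2$, uniformly in $\alpha$. Its Taylor polynomial of degree $d$ at $x_0$ has error at most $Cx_02^{-d}$ at each strength, because $\sqrt2/3<1/2$.

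The two ledgers have the same size and the same power sums up to degree $d$. Hence $|D_\alpha(E)-D_\alpha(E')|\le CNx_02^{-d}\le C\sqrt d\,2^{-d}$. Taking $d$ to be a large constant multiple of $b$ proves the claim. □

## D THE UPPER BOUND

We may assume that $m$ exceeds any given constant. Both ledgers lie in $\mathcal L_B\subset\mathcal L_R$.

### D.1 From receipts to power sums

Put $p_1(E)=\mu^2+\sum_i\varepsilon_i^2$, and $p_k(E)=\sum_i\varepsilon_i^{2k}$ for $k\ge2$.

**Lemma 8 (Power sums).** *Suppose the receipts agree as in Theorem 2 or Theorem 3(b). Then, for a constant $c_0>0$,*

$$|p_k(E)-p_k(E')|\le e^{-c_0m}\qquad(1\le k\le c_0m). \tag{2}$$

*Proof.* The product formula for $\cosh$ gives $\log\Lambda_E(s)=\Psi_E(s^2)-\Psi_E(1/4)$, where

$$\Psi_E(z)=\frac{\mu^2z}2+\sum_i\sum_{j\text{ odd}}\log\Big(1+\frac{4\varepsilon_i^2z}{j^2\pi^2}\Big).$$

This function is holomorphic on $\Delta$ and bounded there by $Cp_1(E)\le C$. Let $f=\Psi_E-\Psi_{E'}-(\Psi_E-\Psi_{E'})(1/4)$.

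For equal receipts, $f$ vanishes at $z_0=1/4$ and at each $z_j=(\alpha_j-1/2)^2$. Lemma 5 gives $\sup_{\Delta_0}|f|\le C\kappa^m$.

For Theorem 3(b), we have $|z_i-z_j|\ge c|i-j|/m$. The Lagrange basis at these nodes is therefore bounded on $\Delta$ by $(Cm)^m/(j!(m-j)!)\le C^m$. With a large enough constant in the tolerance, the interpolant of $f$ is at most $\kappa^m$ on $\Delta$. Subtracting it and applying Lemma 5 gives the same bound on $f$.

For $k\ge1$, the coefficient of $z^k$ in $f$ is

$$\frac{(-1)^{k-1}}k\Big(\frac4{\pi^2}\Big)^k\Big(\sum_{j\text{ odd}}j^{-2k}\Big)\big(p_k(E)-p_k(E')\big).$$

Cauchy's estimate gives $|p_k(E)-p_k(E')|\le C^k\kappa^m$, which implies (2). □

The rest of the proof uses only (2). Replace each Gaussian factor $G_\mu$ by $N$ randomized responses of strength $\mu/\sqrt N$. This preserves $p_1$. As $N\to\infty$, the other power sums converge, and the profile converges by the central limit theorem. After halving $c_0$, **we may therefore assume that both ledgers have $\mu=0$.**

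### D.2 Rich and poor scales

Fix

$$\ell=\log m,\qquad K=\lceil m/\ell^{23}\rceil,\qquad L=\ell^2,\qquad\theta=\ell^{-4}.$$

For a scale $T\in[1,2m^3]$, put $\lambda=\theta/T$ and $\tau=T\ell^7$. Both $C/\lambda$ and $C\tau$ are at most $m^4$.

The characteristic function of the privacy loss under $P$ is

$$\phi_E(t)=\Lambda_E(\tfrac12+it)=\prod_iw_t(\varepsilon_i),\qquad w_t(x)=\cos tx+i\tanh(x/2)\sin tx .$$

For real $x$, we have $|w_t(x)|^2=1-\sin^2(tx)/\cosh^2(x/2)$. Hence

$$|\phi_E(t)|\le e^{-cS_E(t)},\qquad S_E(t)=\sum_i\sin^2(t\varepsilon_i). \tag{3}$$

Fix $C_1$ so that $S_E(t)>C_1\ell$ implies $|\phi_E(t)|\le m^{-10}$. Call $t$ *resonant* for $E$ if $S_E(t)\le C_1\ell$.

Let $r=\max\{\varepsilon_K,1/T\}\le R$, where $\varepsilon_K=0$ if $n<K$. Choose a maximal $1/r$-separated set $\mathcal T$ of resonant frequencies in $[0,T]$, and put $J=|\mathcal T|$. Since zero is resonant, $J\ge1$. Call $E$ *rich* at $T$ if $J\ge rT/K$, and *poor* otherwise.

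**Lemma 9 (Poor scales).** *If $E$ is poor at $T$, then $T\ge K^{3/2}/R$ and $\int_0^T|\phi_E|\le CTK^{-3/2}$.*

*Proof.* Poorness gives $rT>K$. Thus $r=\varepsilon_K\le R/\sqrt K$, which proves the first claim.

On an interval $I$ of length $2/r$, equation (3) and Hölder's inequality give

$$\int_I|\phi_E|\le\prod_{i\le K}\Big(\int_Ie^{-cK\sin^2(t\varepsilon_i)}dt\Big)^{1/K}\le\frac C{r\sqrt K}.$$

Here $\varepsilon_i\ge r$, so $I$ meets at most $C\varepsilon_i/r$ periods, each contributing at most $C/(\varepsilon_i\sqrt K)$. The resonant frequencies in $[0,T]$ are covered by $J<rT/K$ such intervals. The remaining frequencies contribute at most $Tm^{-10}$. □

### D.3 Structure at a rich scale

In Sections D.3–D.5, $E$ is rich at $T$. Define

$$\|x\|=\Big(\frac1J\sum_{t\in\mathcal T}\sin^2tx\Big)^{1/2}.$$

This function is even and subadditive, and $\|x\|\le T|x|$. Moreover $\sum_i\|\varepsilon_i\|^2\le C_1\ell$, so at most $C_1\ell^9$ strengths have $\|\varepsilon_i\|>\theta$. Put

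$$Z=\{x:|x|\le3r,\ \|x\|\le\theta\}+[-\lambda,\lambda],\qquad \mathcal D=\{|x-x'|:x,x'\in Z\}\cap[\lambda,\infty).$$

The set $\mathcal D$ is compact, contains $[\lambda,2\lambda]$, and lies in $[\lambda,8r]$. Each $d\in\mathcal D$ has $\|d\|\le4\theta$.

Cut $\mathcal D$ at every gap whose endpoints have ratio greater than $L$. Call the resulting pieces *runs*. Number them $1,\dots,q$ from the largest down, and let run $j$ have minimum $a_j$ and maximum $b_j$. Then $a_j>Lb_{j+1}$, $a_q=\lambda$, and $q\le C\ell/\log\ell$.

**Lemma 10 (The runs are short).** *We have*

$$\prod_{j=1}^q\frac{Lb_j}{8a_j}\le\frac{CLK}\theta=C\ell^6K .$$

*Proof.* We bound the size of a separated subset of $\{\|x\|\le1/2\}$ from above and then construct a large one.

For the upper bound, we use Gallagher's (1967) large sieve argument. Let $G(x)=\sum_{t\in\mathcal T}e^{2itx}$. If $\|x\|\le1/2$, then $\operatorname{Re}G(x)=J(1-2\|x\|^2)\ge J/2$. On the interval $I_x$ of length $1/T$ centered at $x$,

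$$|G(x)|^2\le T\int_{I_x}|G|^2+2\int_{I_x}|GG'| .$$

By (F4), on any interval of length $2r$ we have $\int|G|^2\le CrJ$ and $\int|G'|^2\le CrT^2J$. Sum over a $1/T$-separated subset of $\{\|x\|\le1/2\}$ lying in an interval of length $r$. Its size is at most $CrT/J\le CK$. Consequently, a $\lambda/2$-separated subset of $\{\|x\|\le1/2\}\cap[0,4Lr]$ has at most $CLK/\theta$ points.

For the construction, form a chain in run $j$. Start at $d_0=b_j$, let $d_{i+1}$ be the least element of $\mathcal D\cap[d_i/L,d_i]$, and stop at $a_j$. The chain decreases strictly until it reaches $a_j$, and $d_{i+2}<d_i/L$. All the chains together have at most $C\ell/\log\ell\le\ell$ elements.

By greedy expansion, every $y\in[0,Lb_j]$ exceeds some sum $\sum_ik_id_i$ by an amount in $[0,a_j)$, with integers $0\le k_i\le L$. Apply this to $y=0,2a_j,4a_j,\dots$ up to $Lb_j/4$. We obtain an $a_j$-separated set $P_j\subset[0,Lb_j/4]$ of at least $Lb_j/(8a_j)$ such sums.

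Since $\sum_{i>j}Lb_i/4\le a_j/2$, different choices from $P_1\times\dots\times P_q$ have sums at least $\lambda/2$ apart. These sums lie in $[0,4Lr]$. By subadditivity, each has $\|x\|\le4\theta L\ell\le1/2$. Comparing with the upper bound proves the lemma. □

### D.4 Polynomial approximation on the strengths

Let $\mathcal N$ be the open $1/\tau$-neighborhood of $[-4R,4R]$ in $\mathbb C$. Polynomials may have complex coefficients.

**Lemma 11 (Approximation).** *Let $g$ be even, holomorphic, and bounded by one on $\mathcal N$. For any $x_*\in[0,R]$, put*

$$Y=[-\lambda,\lambda]\cup\{\pm\varepsilon_i:i\le n\}\cup\{\pm x_*\}.$$

*Some even polynomial of degree at most $Cm/\ell^2$ is within $2e^{-\ell^{11}}$ of $g$ on $Y$.*

*Proof.* **Step 1: the structured set.** Let $f$ be holomorphic and bounded by one within distance $1/(2\tau)$ of $[-4R,4R]$. We approximate $f$ on $Z$ within $2e^{-\ell^{12}}$, using degree at most $C\ell^{21}K$.

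For each $j$, the relation $|x-x'|\le b_j$ is an equivalence relation on $Z$. For $j=1$ it has one class. For $j>1$, transitivity holds because no distance lies in $(b_j,a_{j-1})$ and $2b_j<a_{j-1}$. Call its classes *level-$j$ clusters*. Each has diameter at most $b_j$ and contains an interval of length $\lambda$. Distinct level-$(j+1)$ clusters have disjoint convex hulls and are at least $a_j$ apart.

On a level-$q$ cluster, (F1) gives error $e^{-\ell^{12}}$ with degree $N_q=\lceil C\ell^{15}b_q/a_q\rceil$, because $\tau b_q=\ell^3b_q/a_q$.

Now consider a level-$j$ cluster with $j<q$. Suppose its subclusters, listed from left to right, have approximants $f_1,f_2,\dots$ of degree at most $N_{j+1}$ and error at most one. There are at most $m^4$ subclusters. By (F2), each $f_i$ is bounded by $m^{5N_{j+1}}$ on $[-4R,4R]$.

By (F3), choose a polynomial $H_i$ of degree $C\ell(b_j/a_j)N_{j+1}$ that approximates, on the cluster, the indicator of lying to the right of the $i$th subcluster, with error $m^{-7N_{j+1}}$. The polynomial

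$$f_1+\sum_i(f_{i+1}-f_i)H_i$$

is within $e^{-N_{j+1}}\le e^{-\ell^{15}}$ of $f_i$ on the $i$th subcluster. Its degree is at most

$$N_j:=\frac{Lb_j}{8a_j}N_{j+1},$$

since $C\ell\le L/8$. After all levels, the error is at most $e^{-\ell^{12}}+qe^{-\ell^{15}}$. Lemma 10 gives $N_1\le C\ell^{21}K$.

**Step 2: exceptional points.** The set $(Y\cap[-3r,3r])\setminus Z$ has $\nu\le2C_1\ell^9+2\le\ell^{10}$ points. Let $\Pi_0$ be the monic polynomial with these roots, and let $I_0$ be the Lagrange interpolant of $g$ at them.

Then $g=I_0+\Pi_0g_1$, where $g_1$ is a divided difference of $g$ of order $\nu$. The Hermite–Genocchi formula and Cauchy's estimate give $|g_1|\le(2\tau)^\nu$ within distance $1/(2\tau)$ of $[-4R,4R]$. Apply Step 1 to $g_1/(2\tau)^\nu$, obtaining an approximant $\tilde g_1$ of $g_1$, and put $P_0=I_0+\Pi_0\tilde g_1$.

This polynomial equals $g$ at the exceptional points. On $Z$, its error is at most $2(16R\tau)^\nu e^{-\ell^{12}}\le e^{-\ell^{11}}$. It therefore has error at most $e^{-\ell^{11}}$ on $Y\cap[-3r,3r]$.

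**Step 3: large strengths.** At most $2K$ points of $Y$ have modulus greater than $r$. Let $I_1$ interpolate $g$ at these points. Divided differences of $g$ of order $k$ are at most $\tau^k$, so Newton's formula gives $|I_1-g|\le m^{10K}$ on $[-R,R]$.

Put $M=\lceil\ell^2K\rceil$ and define

$$\Pi_1(x)=\prod_{y\in Y,\ y>3r}\Big(1-\frac{x^2}{y^2}\Big),\qquad \frac1{\Pi_1(x)}=\sum_{k\ge0}c_kx^{2k},\qquad W(x)=\Pi_1(x)\sum_{k<M}c_kx^{2k}.$$

The coefficients $c_k$ are nonnegative, so $0\le W\le1$ on $[-3r,3r]$. For $|x|\le r$,

$$1-W(x)\le\sum_{k\ge M}c_kr^{2k}\le\frac{4^{-M}}{\Pi_1(2r)}\le4^{-M}2^K .$$

Set $P=WP_0+(1-W)I_1$, so that $P-g=W(P_0-g)+(1-W)(I_1-g)$. There are three cases for $x\in Y$.

- If $|x|>3r$, then $W(x)=0$ and $I_1(x)=g(x)$, so there is no error.
- If $r<|x|\le3r$, then $I_1(x)=g(x)$ and the error is at most $e^{-\ell^{11}}$.
- If $|x|\le r$, the additional error is at most $4^{-M}2^Km^{10K}\le e^{-\ell^{11}}$.

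The degree of $P$ is at most $C\ell^{21}K\le Cm/\ell^2$. Since $Y$ is symmetric and $g$ is even, the even part of $P$ has the required properties. □

### D.5 Transfer to the second ledger

No structure has been assumed for $E'$. The extra point $x_*$ in Lemma 11 lets us control its strengths one at a time.

**Lemma 12 (Transfer).** *If $G$ is even, holomorphic, and bounded by one on $\mathcal N$, with $G(0)=0$, then*

$$\Big|\sum_iG(\varepsilon_i)-\sum_iG(\varepsilon_i')\Big|\le e^{-\ell^{10}}.$$

*Proof.* By the maximum principle, $g(z)=G(z)/(\tau z)^2$ is bounded by one on $\mathcal N$. Put $\sigma=\sum_i\varepsilon_i^2\delta_{\varepsilon_i}$, and define $\sigma'$ similarly. Both measures have mass at most $R^2$.

Let $p$ be an even polynomial of degree at most $Cm/\ell^2$ that is bounded by $C$ on $[-\lambda,\lambda]$. By (F2), its absolute coefficients sum to at most $e^{Cm/\ell}$. Equation (2) then gives

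$$\Big|\int p\,d(\sigma-\sigma')\Big|\le e^{-c_0m/2}. \tag{4}$$

Write $\delta=2e^{-\ell^{11}}$. Let $P$ be the approximant of $g$ from Lemma 11 with $x_*=0$. For a strength $x>\lambda$ of $E'$, let $P_x$ be the approximant with $x_*=x$.

On the real line, $|P-P_x|^2$ is an even polynomial. It is at most $4\delta^2$ on $[-\lambda,\lambda]$ and on the support of $\sigma$. Since $\sigma'(\{x\})\ge\lambda^2$, equation (4) gives

$$\lambda^2|P(x)-P_x(x)|^2\le\int|P-P_x|^2d\sigma'\le4R^2\delta^2+e^{-c_0m/2}.$$

Thus $|P(x)-g(x)|\le C\delta/\lambda$. Strengths of $E'$ in $(0,\lambda]$ satisfy this bound directly. So $P$ is within $C\delta/\lambda$ of $g$ on the supports of both measures. Applying (4) to $P$ bounds the desired difference by $C\tau^2\delta/\lambda\le e^{-\ell^{10}}$. □

**Lemma 13 (Rich scales).** *For $0\le t\le T$, we have $|\phi_E(t)-\phi_{E'}(t)|\le2m^{-10}$.*

*Proof.* Applying Lemma 12 to a constant multiple of $\sin^2tx$ gives $|S_E(t)-S_{E'}(t)|\le1$. If $S_E(t)>C_1\ell+1$, both characteristic functions are at most $m^{-10}$ in modulus. We may therefore assume that both sums are at most $C\ell$.

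**Separating signs.** At most $C\ell$ strengths of the two ledgers have $|\cos t\varepsilon|\le3/4$. Choose $\vartheta\in[-1/2,0]$ at distance at least $c/\ell$ from every value $\cos t\varepsilon$. For each strength, put

$$\varsigma=\operatorname{sign}(\cos t\varepsilon-\vartheta),\qquad y=1-\varsigma\,w_t(\varepsilon).$$

Then $|y|\le2$ and $|y|\le C\sin^2t\varepsilon+\varepsilon|\sin t\varepsilon|$. By Cauchy–Schwarz, $\sum_i|y_i|\le C\ell$ for each ledger. Also

$$\phi_E(t)=\prod_i\varsigma_i\cdot\prod_i(1-y_i). \tag{5}$$

**Comparing power sums.** Choose an odd $k\in[\ell^6,\ell^6+2]$ and define

$$\beta(x)=\frac{1-\cos tx}{2(1-\vartheta)},\qquad H(x)=\mathrm{Maj}_k(\beta(x)).$$

On the real line, $\beta\in[0,1]$. At every strength, $|\beta-1/2|\ge c/\ell$ and $4\beta(1-\beta)\le t^2\varepsilon^2$. Thus (F3) gives

$$|H(\varepsilon)-\mathbf 1\{\varsigma=-1\}|\le t^2\varepsilon^2e^{-c\ell^4}. \tag{6}$$

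The function $H$ is a trigonometric polynomial of degree $k$ in $tx$, bounded by one on the real line. Since $kt\le\tau$, it is bounded by $e$ on $\mathcal N$. It is even and vanishes at zero. By Lemma 12 and (6), the numbers of negative signs in the two ledgers differ by less than one. They are therefore equal.

For $1\le j\le\ell^2$, consider

$$G_j=(1-w_t)^j(1-H)+(1+w_t)^jH .$$

This function is even, vanishes at zero, and is bounded by $C^j$ on $\mathcal N$. By (6), summing it over a ledger gives $\sum_iy_i^j$ up to an error $2^{j+1}t^2R^2e^{-c\ell^4}$. Lemma 12 now gives

$$\Big|\sum_iy_i^j-\sum_i(y_i')^j\Big|\le e^{-\ell^3}\qquad(1\le j\le\ell^2).$$

**Comparing products.** Let $U(z)=\prod_i(1-zy_i)$, and define $U'$ in the same way from $E'$. Both are bounded by $e^{C\ell}$ on $|z|\le4$. On $|z|=1/4$, expanding their logarithms gives

$$|\log U-\log U'|\le e^{-\ell^3}+C\ell\,2^{-\ell^2}.$$

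Hence $|U-U'|\le e^{-c\ell^2}$ on that circle. Hadamard's three-circles theorem, with radii $1/4$, $1$, and $4$, gives $|U(1)-U'(1)|\le e^{C\ell-c\ell^2/2}\le m^{-10}$. The sign products in (5) agree, which proves the lemma. □

### D.6 Summing the scales

*Proof of the upper bound in Theorem 2 and of Theorem 3(b).* Apply Fourier inversion to Lemma 4 on the line $s=1/2+it$. Since $\phi(-t)=\overline{\phi(t)}$,

$$\sup_{\gamma>0}|h_E(\gamma)-h_{E'}(\gamma)|\le\frac1\pi\int_0^\infty\frac{|\phi_E(t)-\phi_{E'}(t)|}{t\sqrt{1+t^2}}\,dt .$$

By Lemma 9, every ledger is rich at $T=1$. The privacy losses have first absolute moment at most $C$. On $[0,1]$, the numerator is therefore at most $\min\{Ct,2m^{-10}\}$, and this range contributes at most $C\ell m^{-10}$.

Next consider $[T/2,T]$ for $T=2,4,8,\dots$ with $T\le2m^3$. If either ledger is rich at $T$, Lemma 13 bounds the contribution by $Cm^{-10}/T$. If both are poor, Lemma 9 bounds it by $C/(TK^{3/2})$ and also gives $T\ge K^{3/2}/R$. These contributions sum to at most $CK^{-3}$.

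The range $t\ge m^3$ contributes at most $Cm^{-3}$. Altogether,

$$\sup_{\gamma>0}|h_E(\gamma)-h_{E'}(\gamma)|\le CK^{-3}\le\frac{C(\log m)^{69}}{m^3}.$$

As noted in Section 3, composing with a fixed request cannot increase this difference. □
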